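\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Ties and Wrong Signs in the Min-Sum Polarization Process of Symmetric B-DMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood ratios of the synthetic channels when the minus polarization transformation is replaced by its min-sum approximation. Answering a question of Alsan, we show that for every symmetric B-DMC other than an erasure channel, a positive fraction of the synthetic channels become perfect while their min-sum likelihood ratio equals one with probability tending to one. We then ask whether such ties are the only form of failure. For channels with positive transition probabilities, the answer depends on Diophantine approximation. If the log-likelihood ratios lie in $c(\Z+\alpha\Z)$ with $\alpha$ rational or Liouville, the expected fraction of wrong signs vanishes. If two of them have a ratio of Roth type, such as $\sqrt2$, the min-sum sign becomes a fair coin on a positive fraction of the perfect channels. At block length $N$, these channels cannot be recovered by breaking ties or by perturbing each minus operation by at most $N^{-3/4}$.
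\end{abstract}

\begin{IEEEkeywords}
Channel polarization, polar codes, min-sum approximation, Diophantine approximation
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes \cite{arikan} reach the capacity $I(W)$ of a symmetric binary discrete memoryless channel (B-DMC) $W$ under successive cancellation decoding. They are built from two transformations,
\begin{align*}
W^-(y_1y_2\mid u_1)&=\tfrac12\sum_{u_2}W(y_1\mid u_1\oplus u_2)W(y_2\mid u_2),\\
W^+(y_1y_2u_1\mid u_2)&=\tfrac12W(y_1\mid u_1\oplus u_2)W(y_2\mid u_2).
\end{align*}
For a word $s$ over $\{-,+\}$, let $W^s$ be the channel obtained by applying its letters from left to right. With independent uniform letters $B_1,B_2,\dots$, the polarization process is $W_n=W^{B_1\cdots B_n}$. Writing $Z$ for the Bhattacharyya parameter, we will use the following facts.
\begin{enumerate}
\item[(i)] $Z(W^-)\le 2Z(W)-Z(W)^2$ and $Z(W^+)=Z(W)^2$ \cite{arikan}.
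\item[(ii)] Almost surely $I(W_n)\to I_\infty\in\{0,1\}$ and $Z(W_n)\to1-I_\infty$, and $\Pr[I_\infty=1]=I(W)$ \cite{arikan}.
\item[(iii)] $\Pr[Z(W_n)\le2^{-2^{n/3}}]\to I(W)$ \cite{rate}.
\end{enumerate}

In hardware, the minus update of the log-likelihood ratios (LLRs) is usually replaced by the min-sum rule \cite{leroux}
\[
x\diamond y=\sign(x)\sign(y)\min\{|x|,|y|\}.
\]
Alsan \cite{alsan} observed that this rule creates additional \emph{ties}, that is, likelihood ratios equal to one. She left open whether the approximate ratio can end in a tie while the exact ratio gives the correct decision. As a remedy, she suggested small perturbations that keep ties from forming.

Later work has concentrated on rates. Hassani and Urbanke \cite{hu} analyzed quantized decoders. Chisnevski, Tal and Shamai \cite{cts} gave an achievability threshold and a converse threshold for min-sum decoding, and their computed converse lies below capacity for binary symmetric and quantized Gaussian channels. These bounds do not say whether a lost index ends in a tie or in a wrong sign, and this is what determines whether the remedy can work.

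This paper answers the question of \cite{alsan} and finds a limit to the remedy. Theorem~\ref{th:tie} shows that perfect channels end in ties with positive probability for every symmetric B-DMC except the binary erasure channel (BEC). For channels with finite LLRs, Theorem~\ref{th:liouville} shows that ties are the only failure when the LLRs lie in $c(\Z+\alpha\Z)$ with $\alpha$ rational or Liouville. Theorem~\ref{th:roth} shows that they are not the only failure when two LLRs have a ratio of Roth type.

For an example, let the channel choose with equal probability between two binary symmetric channels with LLR magnitudes $1$ and $\alpha$, and reveal its choice. Wrong signs persist for $\alpha=\sqrt2$ and for Lebesgue-almost every $\alpha>0$. They disappear for all rational $\alpha$ and for a dense $G_\delta$ set of irrational $\alpha$.

The nearest precedent we know for such an effect is in physics, where $\diamond$ and $+$ form the zero-temperature Migdal--Kadanoff recursion. Amoruso, Marinari, Martin and Pagnani \cite{ammp} found numerically that planar spin glasses behave differently for commensurable couplings and for couplings in the golden ratio. They attributed this to irrationality, and they also noted the stable all-zero fixed point of the recursion. For the polarization process, Theorem~\ref{th:liouville} shows that irrationality is not enough.

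Section II contains the statements and proofs, and Section III concludes.

\section{Results}
Let $W$ be a symmetric B-DMC with finite output alphabet. As usual, we assume that the all-zero word is sent. The LLR $X=\ln(W(Y|0)/W(Y|1))$ takes values in $(-\infty,\infty]$ and satisfies $\Prob[X=-t]=e^{-t}\Prob[X=t]$ for $t\ge0$. The channel is a BEC exactly when $X$ has no finite nonzero value.

For any random variable $X$ with independent copies $X',X''$, put
\[
X^-=X'\diamond X'',\qquad X^+=X'+X''.
\]
This defines $X^s$ for every word $s$, and the \emph{min-sum process} $X_n=X^{B_1\cdots B_n}$. We use $\Prob$ for probabilities with the word fixed, and $\Pr$ for probabilities over the letters. The notation $+^m$ stands for $m$ plus signs, and likewise $-^k$.

\subsection*{Properties of the min-sum transforms}
We have $x\diamond y=\max\{\min(x,y),\min(-x,-y)\}$. Hence $\diamond$ is $1$-Lipschitz in the maximum norm and commutes with odd nondecreasing maps. In particular, the process commutes with positive scaling.

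For a real random variable or a measure, let $\kappa_r$ be the supremum of the masses of closed intervals of length $r$. Since $X^-$ is one of $X',X''$ multiplied by a sign determined by the other,
\begin{equation}\label{eq:kappa}
\kappa_r(X^-)\le2\kappa_r(X),\qquad \kappa_r(X^+)\le\kappa_r(X).
\end{equation}

For $t\ge0$, define $F(t)=\Prob[|X|>t]$ and $D(t)=\Prob[X>t]-\Prob[X<-t]$. Call $X$ \emph{admissible} if $D\ge0$, that is, if $X$ stochastically dominates $-X$. LLRs are admissible, and so are images of admissible variables under odd nondecreasing maps. Let $V(X)$ be the total variation distance between the laws of $X$ and $-X$. This is the parameter $Q$ of \cite{alsan} for the channel with output $X$, and the bounds in \eqref{eq:bec} below follow that paper.

\begin{proposition}\label{pr:step}
Let $X$ be admissible with finite support. The minus transform squares $F$ and $D$, and both $X^-$ and $X^+$ are admissible. Each of the parameters $z(X)=V(X)$ and $z(X)=\Prob[X\ne0]$ satisfies
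\begin{equation}\label{eq:bec}
z(X^-)\le z(X)^2,\qquad z(X^+)\le2z(X)-z(X)^2 .
\end{equation}
Moreover, with $d=\sup_tD(t)\le\Prob[X>0]$,
\begin{equation}\label{eq:V}
V(X^-)\le1-(1-d)^2 .
\end{equation}
\end{proposition}
\begin{proof}
The squaring follows from the definition of $\diamond$, and convolution preserves stochastic order. For $\Prob[X\neq0]$, \eqref{eq:bec} is immediate.

Let $\mu$ and $\check\mu$ be the laws of $X$ and $-X$. The image of $(\mu-\check\mu)\otimes(\mu-\check\mu)$ under $\diamond$ is twice the difference of the laws of $X^-$ and $-X^-$. Thus $V(X^-)\le V(X)^2$. Two independent optimal couplings of $\mu$ and $\check\mu$ give $1-V(X^+)\ge(1-V(X))^2$.

Finally, $V(X^-)=\sum_{t\in(0,\infty]}|D(t-)^2-D(t)^2|$. We have $|D(t-)-D(t)|\le F(t-)-F(t)$ and $0\le D\le\min\{F,d\}$. By concavity, the term at $t$ is at most $\int_{F(t)}^{F(t-)}2\min\{v,d\}\,dv$. The sum is therefore at most $\int_0^12\min\{v,d\}\,dv=2d-d^2$.
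\end{proof}

A $[0,1]$-valued process obeying \eqref{eq:bec} is a supermartingale. Since minus signs occur infinitely often, its limit satisfies $z_\infty\le z_\infty^2$. Hence
\begin{equation}\label{eq:limit}
z_\infty\in\{0,1\}\ \text{a.s.},\qquad \Pr[z_\infty=1\mid B_1,\dots,B_n]\le z_n .
\end{equation}
By fact (i), the same holds for $Z(W_n)$. We write $V_\infty=\lim V(X_n)$ and distinguish \emph{good}, \emph{tied} and \emph{coin} limits:
\[
\mathcal G=\{\Prob[X_n>0]\to1\},\quad
\mathcal T=\{\Prob[X_n=0]\to1\},\quad
\mathcal C=\{\Prob[X_n>0]\to\tfrac12,\ \Prob[X_n<0]\to\tfrac12\}.
\]
The event $\mathcal C$ is the min-sum version of the ``completely moderate'' case of \cite{alsan}.

\begin{proposition}\label{pr:three}
Up to null sets, $\{V_\infty=1\}=\mathcal G$ and $\{V_\infty=0\}=\mathcal T\cup\mathcal C$.
\end{proposition}
\begin{proof}
If $V_\infty=0$, then $\Prob[X_n>0]-\Prob[X_n<0]\to0$. Since $\Prob[X_n\ne0]$ tends to $0$ or $1$, either $\mathcal T$ or $\mathcal C$ occurs.

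If $V_\infty=1$, then almost surely $V(X_n^-)\to1$ as well. Otherwise $V(X_n^-)$ would stay away from $1$ at infinitely many times, and by the conditional Borel--Cantelli lemma a minus sign would follow infinitely many of them. By \eqref{eq:V}, $\Prob[X_n\le0]^2\le1-V(X_n^-)\to0$. The three events are disjoint, so the claim follows.
\end{proof}

\subsection*{Perfect channels that end in a tie}
Let $w_0$ be the word ${+}{+}{-}$, let $\mu$ be the law of $X^{w_0}$, and put $\beta=\sum_x\sqrt{\mu(x)\mu(-x)}$.

\begin{proposition}\label{pr:gap}
If $W$ is not a BEC, then $\beta>Z(W^{w_0})$.
\end{proposition}
\begin{proof}
Let $a$ be a finite positive value of $X$. The variable $X^{++}$ is the exact LLR of $W^{++}$, and it takes the values $2a$ and $4a$. The min-sum value after $w_0$ is a function of the output of $W^{w_0}$, with law $\mu$ under input $0$ and law $\check\mu$ under input $1$.

The Cauchy--Schwarz inequality on each level set of this function gives $\beta\ge Z(W^{w_0})$. The level set of $2a$ contains outputs coming from the LLR pairs $(2a,2a)$ and $(2a,4a)$. Their exact LLRs are finite and different, so the inequality is strict.
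\end{proof}

\begin{theorem}\label{th:tie}
For a symmetric B-DMC $W$, we have $\Pr[\mathcal T\cap\{I_\infty=1\}]>0$ if and only if $W$ is not a BEC.
\end{theorem}
\begin{proof}
On a BEC the min-sum rule is exact, and $I(W_n)=\Prob[X_n\ne0]$. Assume now that $W$ is not a BEC. Let $M=2^m\ge2$, and let $S$ be a sum of $M$ independent variables with law $\mu$.

Call a sequence of $M$ finite values \emph{balanced} if each $x$ occurs as often as $-x$. A balanced sequence has sum zero. Its probability under $\mu$ is $\beta^M$ times its probability under the symmetric law $\pi(x)=\sqrt{\mu(x)\mu(-x)}/\beta$. Under $\pi$, the differences of the counts of $x$ and $-x$ form a symmetric random walk on $\Z^d$, where $d$ is the number of positive atoms of $\pi$. If $p$ is the law of this walk at time $M/2$, its return probability at time $M$ is $\sum_vp(v)^2\ge(M+1)^{-d}$. Therefore
\[
\Prob[S=0]\ge\beta^M(M+1)^{-d}.
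\]
Choose $\gamma$ with $Z(W^{w_0})<\gamma<\beta$, and choose $k$ with $\gamma^{-M}\le2^k<2\gamma^{-M}$. For the word $w=w_0{+^m}{-^k}$,
\[
\Prob[X^w\ne0]\le\exp\bigl(-(\beta/\gamma)^M(M+1)^{-d}\bigr),\qquad
Z(W^w)\le2\bigl(Z(W^{w_0})/\gamma\bigr)^M .
\]
Both bounds are below $1/4$ for large $m$. By \eqref{eq:limit}, given the prefix $w$, the event $\mathcal T\cap\{I_\infty=1\}$ has probability at least $1/2$.
\end{proof}

On this event, the conditional probability that the exact decision is correct, given a min-sum tie, tends to one. This is the situation whose possibility was left open in \cite{alsan}.

\subsection*{Rational and Liouville ratios}
Write $x_-=\max\{-x,0\}$ and $H(X)=\Expt[X_-]$. Checking the signs of $x$ and $y$ gives
\[
(x+y)_-+(x\diamond y)_-=x_-+y_- .
\]
This identity is familiar from the path metric of min-sum list decoders \cite{llr,sphere}. It makes $H(X_n)$ a martingale, and we use it to count the times at which wrong signs are likely.

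\begin{proposition}\label{pr:integer}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that every admissible integer-valued $X$ with finite support satisfies
\[
\sum_{n\ge0}\Pr\bigl[\Prob[X_n<0]\ge\eta\bigr]\le C_\eta\ln(1+H(X)).
\]
\end{proposition}
\begin{proof}
Suppose that $\Prob[X<0]\ge\eta$, so that $H=H(X)\ge\eta$. We first find a word, depending only on $\eta$, that halves $H$.

By Markov's inequality, $\Prob[0<-X\le2H/\eta]\ge\eta/2$. Hence some interval $A=(t,t+H/4]$ with $t\ge0$ has $\Prob[-X\in A]\ge p:=\eta^2/18$. By admissibility, $\Prob[X>t]\ge p$. It follows that $X^-$ lies in each of $A$ and $-A$ with probability at least $p^2$. So $Y=X^{-+}$ satisfies $\Prob[|Y|\le H/4]\ge p^4$. Also $H(Y)\le4H$, by the martingale property. With $J=2^j$,
\[
H(Y^{-^j})\le\frac H4+\int_{H/4}^\infty J\,\Prob[Y<-v]\,\Prob[|Y|>v]^{J-1}dv\le\frac H4+4HJ(1-p^4)^{J-1}.
\]
This is at most $H/2$ for a suitable $j=j(\eta)$.

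Put $\ell=j+2$ and $\xi=(H(X_\ell)-H)/(1+H)$. Then $\xi$ has mean zero, and $\xi\le-\eta/4$ with probability at least $2^{-\ell}$. Since $\ln(1+\xi)\le\xi-(\xi_-)^2/2$, the mean of $\ln(1+\xi)$ is at most $-c$, where $c=2^{-\ell}\eta^2/32$.

Now let $X$ be as in the statement, and let $e_n$ be the mean of $\ln(1+H(X_n))$. This sequence is nonnegative and, by concavity, nonincreasing. Applying the preceding argument at time $n$ gives
\[
e_n-e_{n+\ell}\ge c\,\Pr\bigl[\Prob[X_n<0]\ge\eta\bigr].
\]
Summing over $n$ proves the claim with $C_\eta=\ell/c$.
\end{proof}

An irrational $\alpha$ is a \emph{Liouville number} if, for every $C$, there are integers $p$ and arbitrarily large $q$ with $|q\alpha-p|<q^{-C}$. Liouville numbers form a dense $G_\delta$ set.

\begin{theorem}\label{th:liouville}
Suppose that all LLRs of a symmetric B-DMC lie in $c(\Z+\alpha\Z)$, where $c>0$ and $\alpha$ is rational or Liouville. Then $\Pr[\mathcal C]=0$, and so $\Prob[X_n<0]\to0$ almost surely.
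\end{theorem}
\begin{proof}
For rational $\alpha$, rescale and apply Proposition~\ref{pr:integer}. Let $\alpha$ be Liouville, take $c=1$, and suppose that $\Pr[\mathcal C]>0$. Fix $0<\eta<\Pr[\mathcal C]/12$. By Proposition~\ref{pr:three}, there is an $n_0$ for which the event
\[
E=\{\Prob[X_n<0]\ge\tfrac13\ \text{and}\ V(X_n)\le\eta\ \text{for all }n\ge n_0\}
\]
has probability greater than $6\eta$. We obtain a contradiction by applying Proposition~\ref{pr:integer} at two scales.

For some integer $b\ge1$, every value of $X_n$ has the form $x=u+v\alpha$ with integers $u,v$ and $|v|\le b2^n$. Let $q$ be large, put $\theta=q\alpha-p$, and define the additive map $\psi(u+v\alpha)=qu+pv$. Then $qx=\psi(x)+v\theta$. As long as
\begin{equation}\label{eq:window}
b2^n|\theta|<\tfrac12,
\end{equation}
$\psi(x)$ is the integer nearest to $qx$, which is an odd nondecreasing function of $x$. During this time $A_n=\psi(X_n)$ is therefore itself a min-sum process. It starts from an admissible integer variable with $H(A_0)=O(q)$, and $V(A_n)\le V(X_n)$.

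We need \eqref{eq:window} only up to a time $n_2\le C\log_2q$, where $C$ does not depend on $p$ or $q$. Since $\alpha$ is Liouville, this can be arranged with $q$ arbitrarily large.

\emph{The coarse scale.} By Proposition~\ref{pr:integer}, there is a deterministic time $n_1\in[n_0,n_0+O(\ln q)]$ with $\Pr[\Prob[A_{n_1}<0]\ge\eta]\le\eta$. On $E$, outside this exceptional event,
\[
\Prob[A_{n_1}\ne0]\le2\Prob[A_{n_1}<0]+V(A_{n_1})\le3\eta .
\]
Whenever $\Prob[A_{n_1}\ne0]\le3\eta$, \eqref{eq:bec} shows that from then on $\Prob[A_n\ne0]$ is dominated by the Bhattacharyya process of a BEC with erasure probability $3\eta$, with the two letters interchanged. Put $n_2=n_1+\lceil\log_2q\rceil$. By fact (iii), for large $q$,
\begin{equation}\label{eq:coarse}
\Prob[A_{n_2}\ne0]\le2^{-q^{1/3}}
\end{equation}
holds on $E$ except for a set of probability at most $\eta+4\eta$.

\emph{The fine scale.} Condition on $n_2$ initial letters for which \eqref{eq:coarse} holds. Let $h=b2^{n_2}$, and let $Y$ be $qX_{n_2}/|\theta|$ clipped to $[-h,h]$. If $\psi(x)=0$, then $qx/|\theta|=\pm v$ is an integer in $[-h,h]$. If $\psi(x)\ne0$, then $|qx|/|\theta|>h$ by \eqref{eq:window}. So $Y$ is admissible and integer-valued, $H(Y)\le h$, and clipping changes the value with probability at most $2^{-q^{1/3}}$.

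Run the process $Y_j$ with the letters that follow time $n_2$, and let $J=\lceil C_{1/4}\ln(1+h)/\eta\rceil=O(\ln q)$. For large $q$ and all $j<J$,
\[
\bigl|\Prob[Y_j<0]-\Prob[X_{n_2+j}<0]\bigr|\le2^J2^{-q^{1/3}}\le\tfrac1{12}.
\]
Thus $E$ forces $\Prob[Y_j<0]\ge1/4$ for all $0\le j<J$. By Proposition~\ref{pr:integer} and Markov's inequality, this has conditional probability at most $\eta$. Altogether $\Pr[E]\le6\eta$, a contradiction.
\end{proof}

\subsection*{Ratios of Roth type}
A real number $\alpha$ is of \emph{Roth type} if for each $\epsilon>0$ there is $c_\epsilon>0$ such that $|u+v\alpha|\ge c_\epsilon|v|^{-1-\epsilon}$ for all integers $u$ and $v\ne0$. Almost every real number has this property \cite{khinchin}, and so does every real algebraic irrational \cite{roth}.

\begin{theorem}\label{th:roth}
Let $W$ be a symmetric B-DMC with positive transition probabilities. Suppose that two positive values of its LLR have a ratio $\alpha$ of Roth type. Then with positive probability the following hold together: $I_\infty=1$, the event $\mathcal C$ occurs, and
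\begin{equation}\label{eq:small}
\Prob\bigl[|X_n|\le2^{-0.245n}\bigr]\to0 .
\end{equation}
\end{theorem}

The proof compares two rates. In $n$ steps the values spread over about $2^{n/4}$ multiples of $\alpha$, so that they can fill the line at spacing about $2^{-n/4}$. We first show that the transforms typically concentrate a density at a strictly smaller rate.

Let $U$ be uniform on $[-\frac12,\frac12]$, and let $\Delta(s)$ be the maximum of the density of $U^s$. For words consisting only of plus signs, the first part of the next proposition is due to Rogozin \cite{rogozin}.

\begin{proposition}\label{pr:density}
(a) If a real random variable $X$ has a density bounded by $c$, then $X^s$ has a density bounded by $c\Delta(s)$.

(b) For some constant $C$ and all $k$, $\Pr[\Delta(B_1\cdots B_k)>2^{0.225k}]\le Ce^{-k/C}$.
\end{proposition}
\begin{proof}
Let $Y$ have a symmetric log-concave density $\varphi$, and let $F(t)=\Prob[|Y|>t]$. Then $F$ is log-concave. The densities of $Y^+$ and $Y^-$ are $\varphi*\varphi$ and $2\varphi(x)F(|x|)$, which are again symmetric and log-concave. So every $U^s$ is of this kind.

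(a) Write $X\prec Y$ if $\Prob[X\in A]\le\Prob[|Y|\le|A|/2]$ for all Borel sets $A$, where $|A|$ is the Lebesgue measure. Since $X\prec U/c$, it suffices to show that both transforms preserve $\prec$.

Let $f$ be the density of $X$, and let a star denote symmetric decreasing rearrangement. Riesz's inequality \cite[Theorem 3.7]{ll} gives
\[
\Prob[X^+\in A]\le\iint 1_{A^*}(x+y)f^*(x)f^*(y)\,dx\,dy .
\]
The relation $X\prec Y$ implies $\int f^*g\le\int\varphi g$ for every symmetric unimodal $g\ge0$. Convolutions of symmetric unimodal functions are symmetric unimodal. We may therefore replace the two factors $f^*$ by $\varphi$, one at a time, which gives $X^+\prec Y^+$.

For the minus transform, let $R$ be the one of $X',X''$ with smaller modulus. Then $X^-$ is obtained from $R$ by a sign change whose conditional probability $p(|R|)$ depends only on $|R|$. Hence $\Prob[X^-\in A]=\Expt[g(R)]$, where
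\[
g(x)=(1-p(|x|))1_A(x)+p(|x|)1_A(-x).
\]
Since $0\le g\le1$ and $\int g=|A|$, we obtain
\[
\Prob[X^-\in A]\le\sup_{|A'|=|A|}\Prob[R\in A']\le1-\Prob[|Y|>|A|/2]^2=\Prob[|Y^-|\le|A|/2].
\]

(b) Put $\Phi(Y)=\Expt\ln|Y|$. The hazard rate $2\varphi/F$ is nondecreasing, so $\varphi(t)\ge\varphi(0)F(t)$ and $1-2\varphi(0)t\le F(t)\le e^{-2\varphi(0)t}$. Consequently
\begin{equation}\label{eq:Phi}
-1\le\Phi(Y)+\ln(2\varphi(0))\le0 .
\end{equation}
The minus transform doubles $\varphi(0)$, and the plus transform replaces it by $\int\varphi^2\in[\varphi(0)/2,\varphi(0)]$. So $\Phi(U_n)$ has bounded increments.

Let $\varrho$ be the ratio of the smaller to the larger of $|Y'|,|Y''|$. Given the larger one, $\varrho$ has a nonincreasing density on $[0,1]$. Averaging over the independent signs gives
\[
\Phi(Y^+)+\Phi(Y^-)-2\Phi(Y)=\tfrac12\Expt\ln(1-\varrho^2)\ge\tfrac12\int_0^1\ln(1-v^2)\,dv=\ln2-1 .
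\]
Thus $\Phi(U_n)+n(1-\ln2)/2$ is a submartingale. Since $(1-\ln2)/(2\ln2)<0.222$, Azuma's inequality and \eqref{eq:Phi} prove (b).
\end{proof}

Next we fix the arithmetic. Put
\[
r_n=2^{-0.24n},\qquad\varepsilon_n=2^{-0.01n}.
\]
Below, $n$ is large and the terms $o(n)$ depend only on $\alpha$. Let $p_j/q_j$ be the convergents of $\alpha$. Choose $j$ with $q_j\le1/r_n<q_{j+1}$, and set $g_n=q_j\alpha-p_j$ and $h_n=q_{j+1}\alpha-p_{j+1}$. The standard properties of convergents \cite{khinchin} give
\[
|h_n|<|g_n|<1/q_{j+1}<r_n,\qquad q_{j+1}g_n-q_jh_n=\pm1 .
\]
So $g_n,h_n$ form a basis of $\Z+\alpha\Z$, in which $x=u+v\alpha$ has coordinates of modulus at most $q_{j+1}|x|+r_n|v|$. The Roth condition gives $q_{j+1}\le2^{o(n)}/r_n$. We draw two consequences.
\begin{enumerate}
\item[(A1)] For $n\le n'\le2n$, the coordinates of $g_{n'}$ and $h_{n'}$ in the basis $g_n,h_n$ have modulus at most $2^{o(n)}r_n/r_{n'}$.
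\item[(A2)] For $1\le R\le2^n$, a nonzero element with coordinates in $[-R,R]$ has modulus at least $2^{-o(n)}r_n/R$. Indeed, its coefficient of $\alpha$ has modulus at most $2^{o(n)}R/r_n$.
\end{enumerate}

Let $\rho_n$ be the uniform law on the four points $\frac12(\pm g_n\pm h_n)$, which lie in $[-r_n,r_n]$. Call a finitely supported real variable \emph{$n$-smooth} if
\begin{enumerate}
\item[(S1)] its $\kappa_{r_n}$ is at most $\varepsilon_n$, and
\item[(S2)] its law is at least $\lambda*\rho_n$, for some nonnegative measure $\lambda$ of mass at least $1-\varepsilon_n$.
\end{enumerate}
Condition (S2) extracts two independent fair signs, in the manner of the Bernoulli part decomposition used for local limit theorems \cite{mcdonald}. These signs multiply under plus transforms. They are too small to affect the comparisons made by minus transforms, and so they survive.

\begin{proposition}\label{pr:propagate}
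Let $n$ be sufficiently large. Let $s$ be a word of length $k\in[n/2000,n/1000]$ with at least $0.499k$ plus signs and with $\Delta(s)\le2^{0.225k}$. If $X$ is $n$-smooth, then $X^{s+^{12}}$ is $(n+k+12)$-smooth.
\end{proposition}
\begin{proof}
Write $n'=n+k+12$, $r=r_n$, $r'=r_{n'}$, $\varepsilon=\varepsilon_n$ and $\rho=\rho_n$. Let $J$ be $2$ raised to the number of plus signs in $s$, so that $\sqrt J\ge2^{0.2495k}\ge r/r'$. Let $Y$ have the law $\lambda$ of (S2), normalized. By (S1) and (S2), $\kappa_r(Y)\le3\varepsilon/(1-\varepsilon)\le4\varepsilon$.

\emph{The signs survive.} The word $s$ defines a binary tree of operations, which computes a function $T$ of $2^k$ inputs. Call an input vector $y$ \emph{stable} if, at every minus node, the two arguments $x_1,x_2$ satisfy
\[
\min\bigl\{|x_1|,\ |x_2|,\ \bigl||x_1|-|x_2|\bigr|\bigr\}>2^{k+1}r .
\]
Changing each input by at most $r$ changes each intermediate value by at most $2^kr$. For stable $y$ it therefore alters no sign or comparison at a minus node, and
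\begin{equation}\label{eq:linear}
T(y+z)=T(y)+\sum_{i\in\mathcal J(y)}\pm z_i\qquad(\|z\|_\infty\le r).
\end{equation}
Here the set $\mathcal J(y)$ has $J$ elements, and both it and the signs depend only on $y$.

Let $\mathbf Y$ consist of independent copies of $Y$. The two arguments of a node are independent, and by \eqref{eq:kappa} each has $\kappa_r\le2^{k+2}\varepsilon$. A union bound over the nodes shows that $\mathbf Y$ is unstable with probability $O(8^k\varepsilon)$. Define
\[
\nu(A)=(1-\varepsilon)^{2^k}\,\Prob[\mathbf Y\text{ is stable},\ T(\mathbf Y)\in A].
\]
This measure has mass $1-O(2^{-0.007n})$. By (S2), \eqref{eq:linear} and the symmetry of $\rho$,
\begin{equation}\label{eq:dominate}
\operatorname{law}(X^s)\ge\nu*\rho^{*J}.
\end{equation}

\emph{Condition (S1).} With $U$ independent of $Y$, the variable $Y+rU$ has density at most $4\varepsilon/r$. By Proposition~\ref{pr:density}(a), $(Y+rU)^s$ has density at most $4\Delta(s)\varepsilon/r$. By \eqref{eq:linear}, its law is at least the convolution of $\nu$ with the law of a sum of $J$ copies of $rU$. That sum lies in $[-r\sqrt J,r\sqrt J]$ with probability at least $11/12$. Hence
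\begin{equation}\label{eq:nu}
\nu(A)\le14\Delta(s)\varepsilon|A|/r\qquad\text{for intervals $A$ with }|A|\ge r\sqrt J .
\end{equation}

The measure $\rho^{*J}$ is the law of $\frac12(S_1g_n+S_2h_n)$, where $S_1,S_2$ are independent sums of $J$ fair signs. Let $\rho'$ be its restriction to $|S_1|,|S_2|\le R:=n\sqrt J$. The omitted mass is at most $4e^{-n^2/2}$. The atoms of $\rho'$ lie in $[-Rr,Rr]$ and have mass at most $1/J$. By (A2), they are at least $2^{-o(n)}r/\sqrt J$ apart. Since $r'\ge r/\sqrt J$, this gives
\[
\kappa_{r'}(\rho')\le2^{o(n)}\frac{r'}{r\sqrt J}.
\]
Only the part of $\nu$ within distance $Rr$ of an interval contributes to the mass that $\nu*\rho'$ gives to it. So \eqref{eq:nu} yields
\[
\kappa_{r'}(\nu*\rho')\le2^{o(n)}\Delta(s)\varepsilon\,r'/r\le\varepsilon\,2^{-0.015k+o(n)}=o(\varepsilon_{n'}).
\]
By \eqref{eq:dominate}, $\operatorname{law}(X^s)$ is $\nu*\rho'$ plus a remainder of mass $\delta_1=O(2^{-0.007n})$. The twelve final plus signs take its $4096$-fold convolution. The result has
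\[
\kappa_{r'}\le4096\,\kappa_{r'}(\nu*\rho')+\delta_1^{4096}\le\varepsilon_{n'} .
\]

\emph{Condition (S2).} By unimodality of the binomial law, a shift by $g_n$ or $h_n$ changes $\rho^{*J}$ by at most $2/\sqrt J$ in $\ell^1$. By (A1), a shift by $g_{n'}$ or $h_{n'}$ changes it by at most
\[
\delta_2=2^{o(n)}\frac{r}{r'\sqrt J}\le2^{-0.0095k+o(n)} .
\]
Let $\sigma(x)$ be the minimum of $\rho^{*J}(x+e)$ over the four atoms $e$ of $\rho_{n'}$. Then $\sigma*\rho_{n'}\le\rho^{*J}$, and $\sigma$ has mass at least $1-4\delta_2$. By \eqref{eq:dominate}, $\operatorname{law}(X^s)$ is $\nu*\sigma*\rho_{n'}$ plus a remainder of mass at most $2^{-0.009k}$.

In the $4096$-fold convolution, every term has a factor $\rho_{n'}$ except the power of the remainder. That power has mass at most $2^{-36k}\le2^{-0.018n}\le\varepsilon_{n'}$.
\end{proof}

It remains to reach a smooth variable while the exact channel is good and the min-sum value is nearly useless. Let $a$ and $\alpha a$ be the two LLRs in Theorem~\ref{th:roth}. From now on we divide $X$ by $2a$. The law $\mu$ of $X^{w_0}$ then has atoms at $0$, $\pm1$ and $\pm\alpha$.

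\begin{proposition}\label{pr:start}
Under the hypotheses of Theorem~\ref{th:roth}, for every sufficiently large $n$ there is a word $w$ such that $X^w$ is $n$-smooth, $V(X^w)\le1/4$ and $Z(W^w)\le1/4$.
\end{proposition}
\begin{proof}
Let $\tau$ minimize $\sum_x\mu(x)e^{-\tau x}$, and let $\zeta\le1$ be the minimum. The arithmetic--geometric mean inequality and Proposition~\ref{pr:gap} give $\zeta\ge\beta>Z(W^{w_0})$.

The tilted law $\pi(x)=\mu(x)e^{-\tau x}/\zeta$ has mean zero and is not supported on an arithmetic progression. By the local limit theorem \cite{shepp}, there is $c>0$ such that $\sqrt M\,\pi^{*M}(A)\to c|A|$ for every bounded interval $A$.

Fix $\Lambda$ with $2\exp(-\frac\Lambda2\int_{-1}^0e^{\tau x}dx)<\frac14$. For large $M=2^m$, choose $K=2^k$ with $cK\zeta^M/\sqrt M\in[\Lambda,2\Lambda)$. Pass to a subsequence of $m$ along which this quantity converges to some $\Lambda'$. Since $\mu^{*M}(x)=\zeta^Me^{\tau x}\pi^{*M}(x)$,
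\begin{equation}\label{eq:poisson}
K\mu^{*M}(A)\to\Lambda'\int_Ae^{\tau x}dx .
\end{equation}
Take $w=w_0{+^m}{-^k}$. Then $X^w=S_1\diamond\cdots\diamond S_K$, where the $S_i$ are independent with law $\mu^{*M}$. We have $Z(W^w)\le KZ(W^{w_0})^M\to0$. Also, Proposition~\ref{pr:step} gives
\[
V(X^w)\le2\bigl(1-\mu^{*M}([-1,0))\bigr)^{K/2},
\]
which is below $1/4$ for large $m$ by \eqref{eq:poisson}.

Let $R_1\le R_2$ be the two smallest of the $|S_i|$. By \eqref{eq:poisson}, they converge jointly in law to the first two points of a Poisson process on $[0,\infty)$ with intensity $\omega(t)=2\Lambda'\cosh\tau t$. Put $\Omega(t)=\int_0^t\omega$. The limiting joint density is $\omega(t_1)\omega(t_2)e^{-\Omega(t_2)}$ on $t_1<t_2$, and $\omega e^{-\Omega/2}$ is bounded. Hence the limits of $R_1$ and $R_2-R_1$ have densities bounded by some constant $C$.

Fix any $n$ large enough that $6Cr_n<\varepsilon_n$, and write $r=r_n$. Since $|X^w|=R_1$, condition (S1) holds for large $m$.

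For (S2), choose a power of two $L$ such that $\mu^{*L}$ has atoms at $0$, $g_n$, $h_n$ and $g_n+h_n$. Then $\mu^{*L}$ is a positive multiple of a translate of $\rho_n$, plus a nonnegative measure $\mu_0$. Thus
\[
\mu^{*M}=\lambda_M*\rho_n+\mu_0^{*(M/L)}
\]
for some $\lambda_M\ge0$. We have $\sum_x\mu_0(x)e^{-\tau x}<\zeta^L$ and $K=O(\sqrt M\zeta^{-M})$. Therefore
\begin{equation}\label{eq:irregular}
K\mu_0^{*(M/L)}([-t,t])\to0\qquad\text{for every }t>0 .
\end{equation}

Generate each $S_i$ from this decomposition. Call $i$ \emph{regular} if the first term is used, and in that case write $S_i=Y_i+C_i$ with an independent $C_i$ of law $\rho_n$. Otherwise put $Y_i=S_i$. Let $E$ be the event that the smallest $|Y_i|$ has a regular index, exceeds $r$, and is less than all the others by more than $2r$.

The event $E$ does not depend on the $C_i$. On $E$ we have $X^w=(Y_1\diamond\cdots\diamond Y_K)\pm C_i$, where the index and the sign are determined by the $Y$'s. So $\operatorname{law}(X^w)\ge\lambda*\rho_n$ with $\lambda$ of mass $\Prob[E]$.

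Finally, $E$ holds if $2r<R_1\le t$, $R_2-R_1>4r$, and no irregular $S_i$ lies in $[-t,t]$. Using \eqref{eq:irregular} and then letting $t\to\infty$, we get $\limsup_m\Prob[E^c]\le6Cr<\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:roth}]
Take $n_0$ large, and condition on a prefix $w$ given by Proposition~\ref{pr:start} for $n_0$. We cut the remaining letters into blocks.

Suppose that the current variable is $n$-smooth. Let $k$ be the least integer with $k\ge n/2000$ for which the letters in positions $k+1,\dots,k+12$ from the present are all plus signs. The next block consists of the next $k+12$ letters, so it ends at a stopping time.

With conditional probability at least $1-e^{-c'n}$, for a constant $c'>0$, two things hold. First, $k\le n/1000$. Second, every initial segment of the upcoming letters with length in $[n/2000,n/1000]$ meets the hypotheses of Proposition~\ref{pr:propagate}. This follows from Hoeffding's inequality, Proposition~\ref{pr:density}(b) and a union bound. In that case the variable at the end of the block is $(n+k+12)$-smooth.

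The index $n$ increases with each block. Hence all blocks succeed with probability at least $1-\sum_{n\ge n_0}e^{-c'n}\ge3/4$.

Throughout a successful block that starts with index $n$, \eqref{eq:kappa} gives $\kappa_{r_n}\le2^{n/1000+12}\varepsilon_n$, which tends to zero. At the start of each block, the index differs from the number of letters read by the constant $n_0-|w|$. So \eqref{eq:small} holds when all blocks succeed, and it is unaffected by our rescaling of $X$.

By \eqref{eq:limit}, each of the events $V_\infty=1$ and $I_\infty=0$ has conditional probability at most $1/4$. So with conditional probability at least $1/4$ we have \eqref{eq:small}, $V_\infty=0$ and $I_\infty=1$. Since \eqref{eq:small} excludes $\mathcal T$, Proposition~\ref{pr:three} shows that $\mathcal C$ occurs.
\end{proof}

\subsection*{Tie-breaking revisited}
Consider block length $N=2^n$, with uniform input bits and with the earlier bits supplied correctly to the decoder. By symmetry, the min-sum value at index $s$, multiplied by $(-1)^u$ for the transmitted bit $u$, has the law of $X^s$.

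A \emph{$\delta$-repair} may change the result of each min-sum minus operation by at most $\delta$. It decides by the sign of the final value if that value is nonzero, and by any rule otherwise. The changes and the tie rule may depend on the whole output of the synthetic channel. Fix $\epsilon\in(0,\frac12)$, and call an index \emph{reliable} if its error probability is at most $\epsilon$.

\begin{corollary}\label{co:repair}
(a) Under the hypotheses of Theorem~\ref{th:liouville}, there is a $0$-repair whose fraction of reliable indices tends to $I(W)$.

(b) Under the hypotheses of Theorem~\ref{th:roth}, there is $c(W)>0$ such that, for every sequence of $N^{-3/4}$-repairs, the fraction of reliable indices has limit superior at most $I(W)-c(W)$.
\end{corollary}
\begin{proof}
On $\{I_\infty=0\}$, the error probability of every rule tends to $1/2$.

For (a), break ties by the exact likelihood ratio. The error probability is at most $\Prob[X_n<0]+Z(W_n)$, which tends to zero on $\{I_\infty=1\}$.

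For (b), compare the repaired values with the min-sum values. A minus step adds at most $\delta$ to the largest deviation, and a plus step at most doubles it. Almost surely there are $n/2+o(n)$ plus steps, so the final deviation is at most $nN^{1/2+o(1)}N^{-3/4}=N^{-1/4+o(1)}$. For large $n$ the error probability is therefore at least $\Prob[X_n<-N^{-0.245}]$. This tends to $1/2$ on the event of Theorem~\ref{th:roth}, whose probability we take as $c(W)$.
\end{proof}

\section{Conclusions}
On every symmetric B-DMC other than a BEC, the min-sum approximation turns a positive fraction of the perfect synthetic channels into ties. For channels with finite LLRs, the arithmetic of the LLRs governs whether anything worse happens. When they lie in $c(\Z+\alpha\Z)$ with $\alpha$ rational or Liouville, as for the binary symmetric channel, the expected fraction of wrong signs vanishes. When two of them have a ratio of Roth type, wrong signs persist on perfect channels, and no treatment of ties can remove the loss.

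Corollary~\ref{co:repair}(a) concerns bit error probabilities and uses the exact ratio, so it locates the loss without giving a cheaper decoder. We have not determined the best exponent in Corollary~\ref{co:repair}(b). Channels outside the hypotheses of Theorems~\ref{th:liouville} and~\ref{th:roth} also remain open. For two LLR magnitudes, the remaining ratios are those with finite irrationality exponent greater than two.

\end{document}
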